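# The Exact Price of Quality: Sharp Thresholds for Sparse Recovery with Unknown Noise Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the support of a binary $s$-sparse signal in $\mathbb R^p$ can be recovered from Gaussian measurements whose noise variances are arbitrary and unknown. For $s=o(p)$, the threshold is given by the mutual information of a scalar channel whose noise is the mixture of the $n$ noise laws. Above it, a single estimator, with no tuning parameter and no knowledge of the variances, recovers almost all of the support. Below it, no estimator recovers a positive fraction, even if it is given the unordered list of variances. The result needs only a mild upper bound on $n$, and we show that some such bound is necessary.

Chaabouni and Gamarnik gave a sufficient condition for two noise levels, under which a high-quality sample is worth at most two low-quality samples to an agnostic decoder. We compute the true exchange rate. It is unbounded and depends on the proportions of the two sources. Moreover, adding low-quality samples can make recovery impossible. We also find the sharp thresholds of the two estimators that they analyzed.

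## 1 Introduction

### 1.1 Overview and Previous Work

#### 1.1.1 Sparse recovery

Recovering a sparse vector from noisy linear measurements is a basic task in compressed sensing and variable selection. In the Gaussian model considered here, the signal is the indicator $\beta^\star=\mathbf 1_{S^\star}$ of a set $S^\star\subset[p]$ of known size $s$. The decoder observes $X\in\mathbb R^{n\times p}$ and

$$
Y=X\beta^\star+Z,\qquad X_{ij}\sim\mathcal N(0,1),\quad Z_i\sim\mathcal N(0,\sigma_i^2),\tag{1}
$$

where all entries of $X$ and $Z$ are independent and $\sigma_i>0$. Specifying $S^\star$ takes $H:=\log\binom ps$ nats.

When all variances equal $\sigma^2$, Reeves, Xu and Zadik (2019) proved an all-or-nothing transition at $\frac n2\log(1+s/\sigma^2)=H$. They assume that $s/\sigma^2$ exceeds a large constant, and their converse assumes $s\le p^{1/2-c}$. Scarlett and Cevher (2017) gave bounds for exact and partial recovery from i.i.d. samples of a general known channel.

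#### 1.1.2 Mixed quality data

Chaabouni and Gamarnik (2026) considered two sources, with $n_1$ samples of variance $\sigma_1^2$ and $n_2>n_1$ samples of variance $\sigma_2^2>\sigma_1^2$. A decoder is *informed* if it knows the variance of each sample, and *agnostic* otherwise. Their Theorem 1 states that least squares over binary $s$-sparse vectors, which is agnostic, misses less than a fraction $\delta$ of the support with high probability if

$$
n_1\log\Big(1+\frac{\delta(2\sigma_2^2-\sigma_1^2)s}{2\sigma_2^4}\Big)+n_2\log\Big(1+\frac{\delta s}{2\sigma_2^2}\Big)\ge(1+\varepsilon)\,n^\star,\tag{2}
$$

where $n^\star=(2+o(1))H$. They call the ratio of the two coefficients the *price of quality*. In (2) it is at most $2$. Their Theorem 2 is an informed analogue, in which the ratio is unbounded. They point out that (2) is not expected to be sharp and that least squares may not be the best agnostic decoder. They also leave necessity open in the informed setting.

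Unknown variances have been studied without sparsity as well, for mean estimation (Liang and Yuan, 2020; Compton and Valiant, 2024) and for regression (Compton and Schramm, 2026). That literature shows that noisy samples can obscure precise ones. Compton and Schramm also adapt to an unknown mixture of $k$ symmetric log-concave noise laws, losing a factor $k\,\mathrm{polylog}(n)$ in the sample size. To identify a sharp threshold, the loss must be reduced to $1+o(1)$.

### 1.2 Our work

We allow an arbitrary *profile* $(\sigma_1^2,\dots,\sigma_n^2)$, with mean $\sigma_{\rm avg}^2$. Let $G\sim\mathcal N(0,1)$, and let $\bar Z$ be independent of $G$ with law $\frac1n\sum_i\mathcal N(0,\sigma_i^2)$. For $s=o(p)$, we show that recovery jumps from nothing to almost everything when the following quantity crosses $H$.

| Decoder | Quantity | Result |
|---|---|---|
| Best agnostic | $\mathcal I_{\rm ag}=n\,I(G;\sqrt s\,G+\bar Z)$ | Theorem 1 |
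| Best informed | $\mathcal I_{\rm inf}=\frac12\sum_i\log(1+s/\sigma_i^2)$ | Theorem 2 |
| Least squares, two sources | $\mathcal I_{\rm ls}=\frac n2\log(1+s/\sigma_{\rm avg}^2)$ | Theorem 3 |

Theorem 1 is the main result. It holds for two sources when $\log n=o(H)$, and for all profiles when $\log^2n=o(H)$. The variances may scale in any way. Theorems 2 and 3 need no bound on $n$.

Several ingredients come from earlier work.

- Thresholding information densities over subsets of a candidate support follows Scarlett and Cevher (2017).
- Our test statistics are model-X e-values in the sense of Grünwald, Henzi and Lardy (2024). We turn them into an error bound in the style of Goeman and Solari (2011).
- Merging the decoders for a net of channels is a classical idea in universal decoding (Feder and Lapidoth, 1998).
- Deducing "nothing" from "all" is the area argument of Reeves et al. (2019) and Niles-Weed and Zadik (2021).

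The main new step is to show that the information in any profile can be extracted by a kernel whose description length is negligible, uniformly over all signal-to-noise ratios.

### 1.3 Contributions, Outline and Notations

1. We find the sharp agnostic threshold for arbitrary profiles and attain it with one estimator.
2. We compute the exact agnostic price of quality.
3. We replace the two sufficient conditions of Chaabouni and Gamarnik by sharp thresholds for $s=o(p)$, and we relax (2) for every $s$.

Section 2 fixes the setting, Section 3 states the results, and Section 4 lists open questions. Complete proofs are in the appendices.

We use the following notation.

- Limits are taken as $p\to\infty$. The sparsity $1\le s<p$, the sample size and the profile may depend on $p$. Note that $H\ge\log p$ and $H\ge s\log(p/s)$.
- "W.h.p." means with probability tending to one, uniformly in $S^\star$. We write $a\simeq b$ if $a/b\to1$. The letter $C$ denotes universal constants.
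- $\varphi_v$ is the density of $\mathcal N(0,v)$, and $h$ is differential entropy.
- For a positive function $f$, not necessarily of mass one, we set $f_u=f*\varphi_u$, $f_0=f$, $\rho_f=-f'/f$ and $J(f)=\int f\rho_f^2$. We put $J(0)=0$.

## 2 Preliminaries

An estimator $\tilde S$ outputs a set of size $s$. It *recovers the support up to error $\delta$* if $|\tilde S\triangle S^\star|<2\delta s$, that is, if $|\tilde S\setminus S^\star|<\delta s$. It *recovers nothing* if $\mathbb E|\tilde S\cap S^\star|=o(s)$.

In all impossibility statements, $S^\star$ is uniformly distributed. In the agnostic ones, the variances are also assigned to the samples by a hidden uniform permutation, and the estimator may know their unordered list. Such a statement bounds the worst case over assignments. It also applies, for each fixed assignment, to every estimator that treats the samples symmetrically.

Let $F=\sum_i\varphi_{\sigma_i^2}$. De Bruijn's identity (Stam, 1959) gives

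$$
\mathcal I(t):=n\big[h(F_t/n)-h(F/n)\big]=\frac12\int_0^tJ(F_u)\,du,\qquad \mathcal I_{\rm ag}=\mathcal I(s).\tag{3}
$$

Convolution does not increase Fisher information, so $J(F_u)$ is nonincreasing and $\mathcal I(t)\ge(t/s)\mathcal I_{\rm ag}$ for $t\le s$. By Cauchy–Schwarz, $J$ is subadditive. Together with the Cramér–Rao inequality, this gives $n/(\sigma_{\rm avg}^2+u)\le J(F_u)\le\sum_i1/(\sigma_i^2+u)$. Hence

$$
\mathcal I_{\rm ls}\le\mathcal I_{\rm ag}\le\mathcal I_{\rm inf}.
$$

Let $d$ be the number of distinct variances and let $\ell=1+\log n$. Our growth condition is

$$
\ell\cdot\min(d,\ell)=o(H).\tag{4}
$$

For two sources it holds, for example, whenever $s\to\infty$, $s\le p/2$ and $n$ is polynomial in $p$.

A *two-source profile* has $1\le n_1\le n_2$ and $\sigma_1^2<\sigma_2^2$, as in Section 1.1.2. For $\bullet\in\{{\rm ls},{\rm ag},{\rm inf}\}$, we define its price of quality $\gamma_\bullet$ by

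$$
\mathcal I_\bullet=\tfrac12\,(n_2+\gamma_\bullet n_1)\log(1+s/\sigma_2^2).\tag{5}
$$

Thus the data set is worth $n_2+\gamma_\bullet n_1$ low-quality samples. For a condition that is linear in $(n_1,n_2)$, this definition gives the ratio of the coefficients.

## 3 Sampling complexity of sparse recovery

### 3.1 Agnostic setting

The estimator uses a fixed countable family of kernels. Put $V=n^6s$ and $T=2n\sum_{j\ge1}\varphi_{2^jV}$. The function $T$ is bounded, although its mass is infinite. For each integer $q\ge1$ and each finitely supported sequence $(a_k)_{k\ge0}$ in $\{0,\dots,n\}$, define a kernel and its weight by

$$
g=T+\sum_{k\ge0}a_k\,\varphi_{2^{-k/q}V},\qquad \nu(g)=2^{-q-1}\prod_{k:\,a_k>0}\frac1{2n(k+1)(k+2)}.\tag{6}
$$

Sums over $g$ run over the pairs $(q,(a_k))$. The total weight is at most $\frac12e^{1/2}<1$.

Write $r^A=Y-X\mathbf 1_A$. For a candidate support $S$ and $U\subseteq S$, let $U_{[t]}$ consist of the $t$ smallest elements of $U$, and set

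$$
e_g(S,U)=\prod_{i=1}^n\frac{g(r_i^S)}{g_{|U|}(r_i^{S\setminus U})},\qquad e(S,U)=\frac1{s+1}\sum_{t=0}^{|U|}\sum_g\nu(g)\,e_g(S,U_{[t]}).\tag{7}
$$

Let $N_m=\binom sm\binom{p-s}m$. We call $U$ *confirmed in $S$* if $U\neq\emptyset$ and $e(S,U)\ge sHN_{|U|}$. The estimator is

$$
\hat S\in\operatorname*{arg\,min}_{|S|=s}b(S),\qquad b(S)=\max\{|U|:U\subseteq S\text{ is not confirmed in }S\}.\tag{8}
$$

It depends only on $X$, $Y$ and $s$.

**Theorem 1 (Sharp threshold in the agnostic setting).** *Fix $\varepsilon,\delta\in(0,1)$ and consider any profiles satisfying (4).*

1. *Assume $s=o(p)$.*
   - *If $\mathcal I_{\rm ag}\ge(1+\varepsilon)H$, then $\hat S$ recovers the support up to error $\delta$ w.h.p.*
   - *If $\mathcal I_{\rm ag}\le(1-\varepsilon)H$, then every agnostic estimator recovers nothing, even if it knows the unordered list of variances.*
2. *Assume $s=\alpha p$ with $\alpha\in(0,1-\delta)$ fixed. There are $c_1,c_2>0$, depending only on $\alpha$ and $\delta$, such that $\hat S$ recovers the support up to error $\delta$ w.h.p. if $\mathcal I_{\rm ag}\ge c_2H$, and no agnostic estimator does so if $\mathcal I_{\rm ag}\le c_1H$.*

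*Proof Sketch.* If $U$ contains only false indices, then $e_g(S,U)$ has mean one for every $g$. So w.h.p. $b(S)$ bounds the number of false indices of $S$, simultaneously for all $S$.

For the true support, we round the profile to a kernel $g$ of the form (6). The rounding changes the score $\rho_{F_u}$ by a small *relative* amount, which is what low signal-to-noise ratios require. The weight $\nu(g)$ is not too small, because a profile that occupies many scales must carry much information. It follows that every large subset of $S^\star$ is confirmed.

For the converse, we add a side channel that lifts the problem just above the threshold. Recovery then uses nearly the full capacity of that channel, which is possible only if the original data locate almost none of the support. Appendix A gives the details. ∎

To compare with (2), apply Jensen's inequality and $2\sigma_2^2-\sigma_{\rm avg}^2\le\sigma_2^4/\sigma_{\rm avg}^2$. This gives

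$$
\text{left side of (2)}\ \le\ n\log\Big(1+\frac{\delta s}{2\sigma_{\rm avg}^2}\Big)\ <\ 2\mathcal I_{\rm ls}\ \le\ 2\mathcal I_{\rm ag}.\tag{9}
$$

The next result measures the gap. For a two-source profile and $r\in(0,1)$, let

$$
\omega(r)=\frac{n_1}{n_2\sqrt r},\qquad\Psi(r)=\mathbb E\Big[\frac{G^2\,\omega(r)}{\omega(r)+e^{(1-r)G^2/2}}\Big],\qquad\Gamma(r)=2-r+\frac{(1-r)^2}{r}\Psi(r),
$$

and put $r_u=(\sigma_1^2+u)/(\sigma_2^2+u)$.

**Proposition 3.1 (The exact price of quality).** *We have $\frac16\min(1,\omega)\le\Psi\le\min(1,\omega)$ and*

$$
J(F_u)=\frac{n_2+n_1\Gamma(r_u)}{\sigma_2^2+u},\qquad\gamma_{\rm ag}=\frac1{\log(1+s/\sigma_2^2)}\int_0^s\frac{\Gamma(r_u)}{\sigma_2^2+u}\,du.\tag{10}
$$

*If $s=o(\sigma_1^2)$, then $\gamma_{\rm ag}\simeq\Gamma(\sigma_1^2/\sigma_2^2)$. If $n_1/n$ is bounded away from zero and $\gamma_{\rm inf}\to\infty$, then $\gamma_{\rm ag}\simeq\gamma_{\rm inf}$.*

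*Proof.* See Appendix B. ∎

For $s=o(p)$, these results have the following consequences.

- **Price of Quality.** At low signal-to-noise ratio, (2) gives the price $2-\sigma_1^2/\sigma_2^2$, which is the first part of $\Gamma$. The remaining part is positive. For $\sigma_2\ge2\sigma_1$ it has order
$$
\frac{\sigma_2^2}{\sigma_1^2}\min\Big(1,\frac{n_1\sigma_2}{n_2\sigma_1}\Big).
$$
So the true price is unbounded, and the trade-off between $n_1$ and $n_2$ is not linear.

- **Comparable sample sizes.** If $n_1/n$ is bounded below and the informed price diverges, the agnostic decoder asymptotically matches the informed one. For example, take $n_1=n_2$, $s=o(\sigma_1^2)$ and $\sigma_2/\sigma_1\to\infty$. Then (2) asks for more samples than Theorem 1 by a factor of order $\sigma_2^2/(\delta\sigma_1^2)$.

- **More data can destroy recovery.** Take $n_1=\lceil4H\rceil$ samples of variance $s$. On their own they give $\mathcal I_{\rm ag}=\frac{n_1}2\log2>1.38H$, and recovery succeeds. Now shuffle in $n_2=1000n_1$ samples of variance $10^4s$. Then $\Gamma(r_u)\le2+10^{-3}r_u^{-3/2}\le1002$, so $\mathcal I_{\rm ag}\le0.1001\,n_1<0.41H$ for large $p$. Every agnostic estimator now recovers nothing.

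Condition (4) cannot simply be deleted, even for two sources.

**Proposition 3.2 (A growth condition is needed).** *Fix $p$, $s$, $M>0$ and $\zeta>0$. There are an integer $n$ and finitely many two-source profiles of length $n$, each with $\mathcal I_{\rm ag}\ge M$, with the following property. For every estimator $\tilde S$ that depends only on $(X,Y,s)$, one of these profiles gives $\mathbb E|\tilde S\cap S^\star|\le s^2/p+\zeta s$.*

*Proof.* See Appendix C. ∎

**Remark 3.1 (Limitations).** The estimator (8) is not computationally efficient. We do not claim that (4) is the weakest possible growth condition. For $s=\alpha p$ we locate the threshold only up to constants. We prove that the error probability vanishes, but give no exponential rate.

### 3.2 Informed setting

The informed maximum likelihood estimator $\hat S_{\rm MLE}$ minimizes $\sum_i(r_i^S)^2/\sigma_i^2$ over $|S|=s$.

**Theorem 2 (Sharp threshold in the informed setting).** *Let $s=o(p)$, fix $\varepsilon,\delta\in(0,1)$, and consider any profiles. If $\mathcal I_{\rm inf}\ge(1+\varepsilon)H$, then $\hat S_{\rm MLE}$ recovers the support up to error $\delta$ w.h.p. If $\mathcal I_{\rm inf}\le(1-\varepsilon)H$, then every informed estimator recovers nothing.*

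*Proof Sketch.* We run the argument for Theorem 1 with the true noise density of each sample in place of $g$. See Appendix D. ∎

The informed condition of Chaabouni and Gamarnik has $\delta s/2$ where $\mathcal I_{\rm inf}$ has $s$. At low signal-to-noise ratio it therefore exceeds the threshold by a factor $2/\delta$.

### 3.3 Least squares

The agnostic estimator of Chaabouni and Gamarnik, $\hat S_{\rm ls}$, minimizes $\|r^S\|_2^2$ over $|S|=s$.

**Theorem 3 (Sharp threshold for least squares).** *Fix $\varepsilon,\delta\in(0,1)$ and consider any two-source profiles.*

1. *Assume $s=o(p)$. Then $\hat S_{\rm ls}$ recovers the support up to error $\delta$ w.h.p. if $\mathcal I_{\rm ls}\ge(1+\varepsilon)H$, and recovers nothing if $\mathcal I_{\rm ls}\le(1-\varepsilon)H$.*
2. *For any $s$, it recovers the support up to error $\delta$ w.h.p. if $\frac n2\log\big(1+\frac{\delta s}{2\sigma_{\rm avg}^2}\big)\ge(1+\varepsilon)H$.*

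*Proof Sketch.* A random rotation of the samples preserves the objective and makes the noise homogeneous, with a random variance. See Appendix E. ∎

By (9), part 2 covers every case of (2), including linear sparsity. The dependence on $\sigma_{\rm avg}^2$ alone parallels the theorem of Lapidoth (1996) on nearest-neighbor decoding. Since $\sigma_{\rm avg}^2\ge n_2\sigma_2^2/n$, definition (5) gives $\gamma_{\rm ls}\le2+n_1/n_2\le3$. A bounded price of quality is thus a feature of least squares, and it disappears for the best agnostic decoder.

## 4 Conclusion and Future Work

For sublinear sparsity and under (4), the agnostic threshold is $\mathcal I_{\rm ag}=H$. Not knowing the *values* of the variances costs nothing to first order. Not knowing their *assignment* to the samples costs $\mathcal I_{\rm inf}-\mathcal I_{\rm ag}$, which can be a negligible part of the information or almost all of it. It remains to find the exact constant for linear sparsity, the weakest growth condition, and the price of quality for the best polynomial-time decoder.

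## A Proof of Theorem 1

We write $\mathcal I=\mathcal I_{\rm ag}$ and $v_i=\sigma_i^2$.

Consider any data $\mathcal D$ and any family of nonnegative statistics $e(S,U)$ of $\mathcal D$. The family is *valid* if $\mathbb E[e(S,S\setminus S^\star)\mid S^\star]\le1$ for all $S\ne S^\star$. It has *rate* $R\ge0$ if, for every fixed $\eta\in(0,1)$, w.h.p.

$$
\log e(S^\star,U)\ge\frac{|U|}sR-\eta(R+H)-\frac{Cs}\eta\qquad\text{for all }U\subseteq S^\star.\tag{11}
$$

Any such family defines confirmed sets and an estimator as in (8).

**Proposition A.1.** *Suppose a valid family has rate $R$, and fix $\varepsilon,\delta\in(0,1)$.*

*(a) Suppose $R\ge(1+\varepsilon)H$ and $R\ge C's/(\delta\varepsilon)^2$, for a large universal constant $C'$. Then w.h.p. no set $S\setminus S^\star$ is confirmed in $S$, and every $U\subseteq S^\star$ with $|U|\ge\delta s$ is confirmed in $S^\star$. On this event, $|\hat S\setminus S^\star|<\delta s$.*

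*(b) Suppose $s=o(p)$, $R\le(1-\varepsilon)H$ and $I(S^\star;\mathcal D)\le R+o(H)$. Then every estimator based on $\mathcal D$ recovers nothing.*

**Proposition A.2.** *The family (7) is valid. Under (4) it has rate $\mathcal I$.*

**Proposition A.3.** *Under (4), with shuffled variances, $I(S^\star;X,Y)\le\mathcal I+o(\mathcal I+H)$.*

These are proved in Sections A.1–A.3. The family (7) is symmetric in the samples, so Proposition A.2 also holds after shuffling.

If $s=o(p)$, then $s=o(H)$, and part 1 of the theorem follows from the three propositions.

If $s=\alpha p$, then $H/s$ tends to a positive constant. Recovery follows from Propositions A.1(a) and A.2. For the converse, Hoeffding's inequality for the hypergeometric law shows that a fixed set is within error $\delta$ of $S^\star$ with probability at most $e^{-2(1-\alpha-\delta)^2s}$. By Fano's inequality, any estimator succeeds with probability at most
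$$
\frac{I(S^\star;X,Y)+\log2}{2(1-\alpha-\delta)^2s}.
$$
By Proposition A.3, this is eventually below $1/2$ if $c_1$ is small enough. ∎

### A.1 Proof of Proposition A.1

**(a)** Exactly $N_m$ supports have $m$ false indices. By Markov's inequality and a union bound, the probability that some $S\setminus S^\star$ is confirmed in $S$ is at most $1/H$.

Since $m\log(es/m)\le s$ for $1\le m\le s$,

$$
\log N_m\le s\log2+m\log\frac ps+m\log\frac{es}m\le\frac msH+2s.\tag{12}
$$

Take $\eta=\delta\varepsilon/6$, and note that $R-H\ge\frac\varepsilon3(R+H)$. For $|U|\ge\delta s$, (11) and (12) give
$$
\log\frac{e(S^\star,U)}{sHN_{|U|}}\ge\eta(R+H)-\frac{(C+3)s}\eta-\log H.
$$
The right side is positive for large $p$ if $C'\ge36(C+3)$. On the two events just described,
$$
|\hat S\setminus S^\star|\le b(\hat S)\le b(S^\star)<\delta s.
$$

**(b)** Fix $\varepsilon'\in(0,1)$, and put $R'=(1+\varepsilon')H$ and $\lambda=2(R'-R)/s$. Add the observation $\xi=\sqrt\lambda\,\beta^\star+W$, where $W\sim\mathcal N(0,I_p)$ is independent of everything else. The family
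$$
e'(S,U)=e(S,U)\prod_{j\in U}e^{\sqrt\lambda\,\xi_j-\lambda/2}
$$
is valid. For $U\subseteq S^\star$, the logarithm of the new factor is at least
$$
\frac{|U|}s(R'-R)-\sqrt\lambda\sum_{j\in S^\star}|W_j|.
$$
The last term has mean at most $2\sqrt{sH}=o(H)$. Hence $e'$ has rate $R'$.

By (a), the data $(\mathcal D,\xi)$ allow recovery up to any fixed error $\delta$. By Fano's inequality and (12), the conditional entropy of $S^\star$ is at most $(\delta+o(1))H$. As $\delta$ is arbitrary, $I(S^\star;\mathcal D,\xi)\ge(1-o(1))H$.

Let $\mu=\mathbb E[\beta^\star\mid\mathcal D]$. Comparing the conditional law of $\xi$ with $\mathcal N(\sqrt\lambda\mu,I_p)$ gives
$$
I(S^\star;\xi\mid\mathcal D)\le\frac\lambda2\,\mathbb E\|\beta^\star-\mu\|^2=(R'-R)\Big(1-\frac{\mathbb E\|\mu\|^2}s\Big).
$$
The chain rule now yields $(R'-R)\,\mathbb E\|\mu\|^2/s\le(\varepsilon'+o(1))H$. Since $R'-R\ge\varepsilon H$ and $\varepsilon'$ is arbitrary, $\mathbb E\|\mu\|^2=o(s)$. Every estimator therefore satisfies
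$$
\mathbb E|\tilde S\cap S^\star|=\mathbb E\langle\mathbf 1_{\tilde S},\mu\rangle\le\sqrt{s\,\mathbb E\|\mu\|^2}=o(s).\qquad∎
$$

### A.2 Proof of Proposition A.2

#### A.2.1 Preliminary results

The three lemmas below are proved in Sections A.2.3–A.2.5.

**Lemma A.1 (Scores of Gaussian scale mixtures).** *Let $f=\sum_ja_j\varphi_{w_j}$ be a finite sum with $a_j>0$.*

*(a) Let $\tilde f=\sum_ja_j\varphi_{\tilde w_j}$, where $w_j\le\tilde w_j\le e^\tau w_j$ and $0\le\tau\le1$. Then*
$$
f\le2\tilde f,\qquad J(\tilde f)\le CJ(f),\qquad\int f(\rho_f-\rho_{\tilde f})^2\le C\tau^2J(f).
$$

*(b) If all $w_j\ge t>0$ and $0\le a\le1/4$, then $\int f\,(e^{at\rho_f^2}-1)\le2at\,J(f)$.*

For $0\le t\le s$, let $Z_i^t=Z_i+\sqrt t\,G_i$, with independent standard Gaussians $G_i$. Define
$$
\iota_i=\log\frac{F(Z_i)}{F_t(Z_i^t)},\qquad c_i=\frac12\log\Big(1+\frac t{v_i}\Big).
$$
For nonnegative or integrable $\phi$,

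$$
\sum_i\mathbb E\,\phi(Z_i,Z_i^t)=\iint\phi(z,y)\,F(z)\,\varphi_t(y-z)\,dz\,dy.\tag{13}
$$

In particular, $\sum_i\mathbb E\iota_i=\mathcal I(t)$ and $\sum_i\mathbb Ee^{-\iota_i}=n$.

**Lemma A.2 (Information density).** *We have $\sum_i(c_i-\ell)_+\le\mathcal I(t)$ and $\sum_i\operatorname{Var}(\iota_i)\le C\ell\,\mathcal I(t)+C$.*

Split $F=L+K$, where $L$ collects the terms with $v_i\le V$ and $K$ the others. Call $j\ge0$ *occupied* if some $v_i$ lies in $(2^{-j-1}V,2^{-j}V]$. Let $\kappa$ be the number of occupied indices.

**Lemma A.3 (Small and large variances).**

*(a) Every occupied $j$ is at most $12\ell+3\mathcal I$. Under (4), $\kappa\,(\ell+\log(1+\mathcal I))=o(\mathcal I+H)$.*

*(b) If $f$ is a sum of at most $n$ centered Gaussian densities, then*
$$
\int_0^s\!\!\int f_u\,\rho_{f_u}^2\,\frac{T_u}{f_u+T_u}\,dz\,du\le C.
$$

*(c) We have $K_u\le T_u$ and $J(K_u)+J(T_u)\le3n/V$. Moreover, $\mathcal I_L:=\frac12\int_0^sJ(L_u)\,du\le\mathcal I+C$.*

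#### A.2.2 Showing that the family is valid and has rate $\mathcal I$

Let $U\subseteq S\setminus S^\star$. Then $X\mathbf 1_U\sim\mathcal N(0,|U|I_n)$ is independent of $r^{S\setminus U}$, and $r^S=r^{S\setminus U}-X\mathbf 1_U$. Conditioning on $r^{S\setminus U}$ gives $\mathbb E\,e_g(S,U)=1$. The weights in (7) sum to at most one, so the family is valid.

To establish the rate, fix $\eta\in(0,2/5)$ and an integer $q\ge1$. If $L=0$, the terms involving $L$ below are absent.

**Step 1: choice of a kernel.** Round each $v_i\le V$ up to the grid $\{2^{-k/q}V\}$. Let $\tilde L$ be the resulting version of $L$, and set $g=\tilde L+T$. This is a kernel of the form (6). It uses at most $q\kappa$ grid points, each of index at most $Cq(\ell+\mathcal I)$. By Lemma A.3(a),

$$
\log(1/\nu(g))=o(\mathcal I+H).\tag{14}
$$

**Step 2: error in the score.** Put $\tilde F=\tilde L+K$. Lemmas A.1(a) and A.3(c) give
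$$
F_u\le2\tilde F_u\le2g_u,\qquad\int F_u(\rho_{F_u}-\rho_{\tilde F_u})^2\le Cq^{-2}J(F_u).
$$
Suppressing the subscript $u$, we have
$$
\rho_{\tilde F}-\rho_g=-\frac{K'}{\tilde F}+\frac{T'}g-\frac{\tilde L'\,(T-K)}{\tilde Fg}.
$$
Since $0\le K\le T$ and $\max(K,\tilde L)\le\tilde F\le g$, it follows that
$$
\int\tilde F(\rho_{\tilde F}-\rho_g)^2\le3J(K)+3J(T)+3\int\tilde L\rho_{\tilde L}^2\,\frac T{\tilde L+T}.
$$
By Lemma A.3(b) and (c), the integral of the right side over $u\in[0,s]$ is at most $C$. Hence

$$
\int_0^s\!\!\int F_u(\rho_{F_u}-\rho_{g_u})^2\,dz\,du\le C\mathcal I/q^2+C.\tag{15}
$$

**Step 3: the conditional mean.** Let $\Lambda_t=\sum_i\log\big(g(Z_i)/g_t(Z_i^t)\big)$. For $U\subseteq S^\star$ of size $t$, the pair $(Z,\log e_g(S^\star,U))$ has the law of $(Z,\Lambda_t)$.

Both $F_u$ and $g_u$ solve the heat equation $\partial_u=\frac12\partial_z^2$. Also, $\log g_u$ and its first two derivatives in $z$ grow at most quadratically. We may therefore integrate by parts to get
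$$
-\frac d{du}\int F_u\log g_u=\int F_u\Big(\rho_{F_u}\rho_{g_u}-\frac12\rho_{g_u}^2\Big)=\frac12J(F_u)-\frac12\int F_u(\rho_{F_u}-\rho_{g_u})^2.
$$
By (15), the difference $\Delta=\sum_i\iota_i-\Lambda_t$ satisfies $\mathbb E\Delta\le C\mathcal I/q^2+C$.

Write $\Delta=\sum_i\Delta_i$, with one independent term per sample. By (13), $\sum_i\mathbb Ee^{-\Delta_i}=n$. The AM–GM inequality gives $\mathbb Ee^{-\Delta}\le1$, and so $\mathbb E|\Delta|\le\mathbb E\Delta+2$. Combining this with Lemma A.2 and $\ell=o(H)$,
$$
\mathbb E|\Lambda_t-\mathcal I(t)|\le C\sqrt{\ell\,\mathcal I}+C\mathcal I/q^2+C=C\mathcal I/q^2+o(\mathcal I+H).
$$
By Jensen's inequality, the same bound holds with $\bar\Lambda_t=\mathbb E[\Lambda_t\mid Z]$ in place of $\Lambda_t$.

Let $\mathcal T=\{\lceil j\eta s\rceil:0\le j\le1/\eta\}$, with $j$ an integer. By Markov's inequality, outside an event of probability at most $C/(\eta q)^2+o(1)$,

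$$
\bar\Lambda_t\ge\mathcal I(t)-\eta(\mathcal I+H)\qquad\text{for all }t\in\mathcal T.\tag{16}
$$

**Step 4: all subsets at once.** We use the Maurey–Pisier inequality (Pisier, 1986). For a standard Gaussian vector $\mathbf G$ and a smooth integrable function $\Phi$, it states that
$$
\mathbb E\exp\big(\Phi(\mathbf G)-\mathbb E\Phi(\mathbf G)\big)\le\mathbb E\exp\Big(\frac{\pi^2}8\|\nabla\Phi(\mathbf G)\|^2\Big).
$$
Let $t>0$ and $a=\pi^2\eta^2/8\le1/4$. Apply the inequality to $-\eta\Lambda_t$ conditionally on $Z$, and then average over $Z$:
$$
\mathbb Ee^{-\eta(\Lambda_t-\bar\Lambda_t)}\le\prod_i\mathbb Ee^{at\rho_{g_t}(Z_i^t)^2}\le\exp\int F_t\big(e^{at\rho_{g_t}^2}-1\big).
$$
Recall that $F_t\le2g_t$. Apply Lemma A.1(b) and subadditivity of $J$ to the finite truncations of $g_t$, and then use Fatou's lemma. This bounds the last integral by $4at\,(J(\tilde L_t)+2n/V)$. Furthermore,
$$
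tJ(\tilde L_t)\le C\,tJ(L_t)\le C\,\mathcal I_L\le C(\mathcal I+1),
$$
by Lemma A.1(a), monotonicity of $J(L_u)$, and Lemma A.3(c). The moment generating function above is thus at most $e^{C\eta^2(\mathcal I+1)}$. This is also true for $t=0$.

A Chernoff bound and a union bound over $2^s$ subsets show that, with probability at least $1-1/H$,

$$
\log e_g(S^\star,U)\ge\bar\Lambda_{|U|}-C\eta(\mathcal I+1)-\frac{s+\log H}\eta\qquad\text{for all }U\subseteq S^\star.\tag{17}
$$

**Step 5: conclusion.** Given $U\subseteq S^\star$, choose $t\in\mathcal T$ with $|U|-\eta s\le t\le|U|$. Keep only the term indexed by $(t,g)$ in (7). By (14), (16), (17) and $\mathcal I(t)\ge(t/s)\mathcal I$, for large $p$,
$$
\log e(S^\star,U)\ge\frac{|U|}s\,\mathcal I-C\eta(\mathcal I+H)-\frac{2s}\eta\qquad\text{for all }U\subseteq S^\star.
$$
This event does not depend on $q$, and it fails with probability at most $C/(\eta q)^2+o(1)$. Since $q$ is arbitrary, it holds w.h.p. Rescaling $\eta$ by a universal constant gives (11). ∎

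#### A.2.3 Proof of Lemma A.1

**(a)** Let $x_j=z^2/w_j$ and $M_k(z)=\sum_ja_jx_j^k\varphi_{w_j}(z)$. Then $M_1=-zf'$. By Cauchy–Schwarz, $M_1^2\le fM_2$ and $M_2^2\le fM_4$. We first prove

$$
\int\frac{M_2^2}{z^2f}\,dz\le CJ(f).\tag{18}
$$

By symmetry, take $z>0$. Since $\varphi_{w_j}(z)=e^{-3x_j/8}\varphi_{w_j}(z/2)$,
$$
M_2(z)\le CM_1(z/2),\qquad M_4(z)\le Cf(z/2).
$$
Write $\chi=(f')^2/f$, so that $J(f)=\int\chi$. There are two cases.

- If $f(z/2)\le4f(z)$, the first bound shows that the integrand in (18) is at most $C\chi(z/2)$.
- Otherwise, $\sqrt{f(z/2)}\le2\big(\sqrt{f(z/2)}-\sqrt{f(z)}\big)=\int_{z/2}^z\sqrt\chi$, so $f(z/2)\le z\int_{z/2}^z\chi$. The integrand is then at most $M_4(z)/z^2\le\frac Cz\int_{z/2}^z\chi$.

Both bounds integrate to at most $CJ(f)$. This proves (18).

Now interpolate between the variances by $w_j(\theta)=w_je^{\theta\tau_j}$, where $\theta\in[0,1]$ and $\tau_j=\log(\tilde w_j/w_j)\in[0,\tau]$. In this paragraph $f,\rho,M_k,J$ refer to the mixture at time $\theta$, and a dot denotes $\partial_\theta$. We have
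$$
\dot\varphi_{w_j}=\tfrac{\tau_j}2(x_j-1)\varphi_{w_j},\qquad\partial_\theta(x_j\varphi_{w_j})=\tfrac{\tau_j}2x_j(x_j-3)\varphi_{w_j}.
$$
Hence $|\dot f|\le\frac\tau2(M_1+f)$ and $|\dot M_1|\le\frac\tau2(M_2+3M_1)$. Set $Q=(M_2+2M_1)/(|z|f)$. Using $\rho=M_1/(zf)$ and $M_1^2\le fM_2$, we obtain
$$
|\dot\rho|\le\tau Q,\qquad|\dot f\rho|\le\tau fQ.
$$
By (18), $\int fQ^2\le CJ$. Therefore $|\dot J|\le3\tau\int f|\rho|Q\le C\tau J$, and $J$ changes by at most a constant factor along the path.

Finally, $\varphi_w\le\sqrt{w'/w}\,\varphi_{w'}$ whenever $w\le w'$. So the initial mixture is at most twice the mixture at any time $\theta$. The $L^2$ norm of $\dot\rho$, weighted by the initial mixture, is therefore at most $C\tau\sqrt J$. Integrating over $\theta$ with Minkowski's inequality proves (a).

**(b)** Write $\rho=\rho_f$. By Cauchy–Schwarz,
$$
\frac{f''}f=\frac1f\sum_ja_j\Big(\frac{z^2}{w_j^2}-\frac1{w_j}\Big)\varphi_{w_j}\ge\rho^2-\frac1t.
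$$
Thus $\rho'=\rho^2-f''/f\le1/t$. For $k\ge2$, integration by parts gives
$$
\int f\rho^{2k}=(2k-1)\int f\rho^{2k-2}\rho'\le\frac{2k-1}t\int f\rho^{2k-2}.
$$
By induction, $\int f\,(t\rho^2)^k\le(2k-1)!!\;tJ(f)$ for all $k\ge1$. Summing the exponential series gives the bound $\big((1-2a)^{-1/2}-1\big)tJ(f)\le2at\,J(f)$. ∎

#### A.2.4 Proof of Lemma A.2

Let $\psi(x)=x+e^{-x}-1\ge0$. By (13), $\sum_i\mathbb E\psi(\iota_i)=\mathcal I(t)$. Decompose
$$
\iota_i-c_i=\Big[\log\frac{F(Z_i)}{\varphi_{v_i}(Z_i)}+\frac{(Z_i^t)^2}{2(v_i+t)}\Big]-\Big[\log\frac{F_t(Z_i^t)}{\varphi_{v_i+t}(Z_i^t)}+\frac{Z_i^2}{2v_i}\Big].
$$
Each ratio inside a logarithm is at least $1$ and has mean $n$. Each quadratic term is half the square of a standard Gaussian. Jensen's and Markov's inequalities and the Gaussian tail bound give

$$
\mathbb E\iota_i\ge c_i-\log n,\qquad\mathbb P\big(|\iota_i-c_i|>\log n+2x\big)\le4e^{-x}\quad(x\ge0).\tag{19}
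$$

Since $\psi(x)\ge x-1$, we get $\mathbb E\psi(\iota_i)\ge(c_i-\ell)_+$. This proves the first claim.

For the variance, distinguish two cases.

- If $c_i\ge2\ell$, then (19) gives $\operatorname{Var}(\iota_i)\le C\ell^2\le C\ell\,\mathbb E\psi(\iota_i)$.
- If $c_i<2\ell$, then (19) gives $\mathbb E[\iota_i^2;\iota_i>7\ell]\le C\ell^2e^{-2\ell}\le C/n$. Also $x^2\le C\ell\,\psi(x)$ for all $x\le7\ell$. Hence $\mathbb E\iota_i^2\le C\ell\,\mathbb E\psi(\iota_i)+C/n$.

Summing over $i$ proves the second claim. ∎

#### A.2.5 Proof of Lemma A.3

**(a)** Take $t=s$ in Lemma A.2. If $v_i\le2^{-j}V$, then $c_i\ge\frac12\log(2^j/n^6)\ge j/3-3\ell$. Therefore
$$
\sum_{j\text{ occupied}}(j-12\ell)_+\le3\mathcal I.
$$
This bounds each occupied $j$. Since the occupied indices are distinct integers, it also gives $\kappa\le C(\ell+\sqrt{\mathcal I})$. Clearly $\kappa\le d$ as well.

If $d\le\ell$, then $\kappa\ell\le d\ell=o(H)$. If $d>\ell$, then $\ell^2=o(H)$ and $\kappa\ell\le C(\ell^2+\ell\sqrt{\mathcal I})=o(\mathcal I+H)$.

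It remains to bound $\kappa\log(1+\mathcal I)$ when $\log(1+\mathcal I)>\ell$. In that case it is at most $C\sqrt{\mathcal I}\log(1+\mathcal I)=o(\mathcal I+H)$.

**(b)** Summing a geometric series gives $T_u\le B:=2n/\sqrt V$. Write $f_u=\sum_i\varphi_{w_i}$, where $w_i\ge u$. For each $i$,
$$
\frac{T_u}{f_u+T_u}\le\min(1,B/\varphi_{w_i})\le\sqrt{B/\varphi_{w_i}}.
$$
By Cauchy–Schwarz, $f_u\rho_{f_u}^2\le\sum_iz^2w_i^{-2}\varphi_{w_i}$. The inner integral is therefore at most
$$
\sqrt B\sum_i\int z^2w_i^{-2}\sqrt{\varphi_{w_i}}\,dz\le C\sqrt B\sum_iw_i^{-3/4}\le Cn\sqrt B\,u^{-3/4}.
$$
Its integral over $[0,s]$ is at most $Cn\sqrt B\,s^{1/4}\le C$.

**(c)** If $v_i\in(2^{j-1}V,2^jV]$, then $\varphi_{v_i}\le\sqrt2\,\varphi_{2^jV}$. Hence $K\le T$, and so $K_u\le T_u$. Subadditivity gives $J(K_u)\le n/V$ and $J(T_u)\le2n/V$.

Since $L_u'$ and $K_u'$ have the same sign, $|F_u'|\ge|L_u'|$. Thus
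$$
J(L_u)-J(F_u)\le\int L_u\rho_{L_u}^2\frac{K_u}{L_u+K_u}\le\int L_u\rho_{L_u}^2\frac{T_u}{L_u+T_u}.
$$
Integrate over $u$ and apply (b). ∎

### A.3 Proof of Proposition A.3

Let $\Pi$ record the positions and variances of the samples with variance above $V$. It is independent of $(S^\star,X)$, so
$$
I(S^\star;X,Y)\le I(S^\star;Y\mid X,\Pi)\le\sum_ih(Y_i\mid\Pi)-h(Z\mid\Pi).
$$
Each recorded sample contributes $\frac12\log(1+s/v_i)$ to the right side. Together they contribute at most $ns/(2V)\le1$.

Let $n'$ be the number of remaining samples. We may assume $n'\ge1$. Let $Z'$ be their noise vector and put $f=L/n'$. Each of their outputs has density $f_s$. By (3),

$$
I(S^\star;X,Y)\le1+\mathcal I_L+\big[n'h(f)-h(Z')\big].\tag{20}
$$

The bracket measures the dependence in a permutation mixture, a subject treated in depth by Han and Niles-Weed (2024). Here a chain-rule argument in the style of Stam (1978) is enough.

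Expose the coordinates of $Z'$ in order, together with the indices of the variances assigned to them. When $m$ indices remain, they form a uniform $m$-subset $A$. The next coordinate then has conditional density $f^A=\frac1m\sum_{i\in A}\varphi_{v_i}$, whose mean over $A$ is $f$. Bound relative entropy by $\chi^2$-divergence, and the variance of sampling without replacement by that of sampling with replacement. This gives
$$
h(f)-\mathbb Eh(f^A)=\mathbb E\,D(f^A\|f)\le\int\frac{\operatorname{Var}f^A(z)}{f(z)}\,dz\le\frac1m\int\frac{\sum_i\varphi_{v_i}^2}{\sum_i\varphi_{v_i}}\le\frac1m\int\max_i\varphi_{v_i}\le\frac{\sqrt2\,\kappa}m.
$$
Here $i$ ranges over the indices with $v_i\le V$. The last step uses $\varphi_{v_i}\le\sqrt2\,\varphi_{2^{-j}V}$ on the $j$-th occupied interval.

Conditioning reduces entropy, so summing over $m$ bounds the bracket in (20) by $\sqrt2\,\kappa\ell$. Lemma A.3(a) and (c) complete the proof. ∎

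## B Proof of Proposition 3.1

Let $\theta=\omega/(\omega+e^{(1-r)G^2/2})$, so that $\Psi=\mathbb E[G^2\theta]$. We have
$$
\tfrac12\min(1,\omega)\,e^{-G^2/2}\le\frac\omega{\omega+e^{G^2/2}}\le\theta\le\min(1,\omega).
$$
Since $\mathbb E[G^2e^{-G^2/2}]=2^{-3/2}>1/3$, the bounds on $\Psi$ follow. The middle inequality also shows that $\Psi\to1$ as $\omega\to\infty$, uniformly in $r$.

Put $a=\sigma_1^2+u$, $b=\sigma_2^2+u$ and $r=a/b$. Then
$$
-F_u'(z)=z\Big(\frac{F_u(z)}b+\frac{1-r}a\,n_1\varphi_a(z)\Big),
$$
and $n_1\varphi_a/F_u$ equals $\theta$ at $z=\sqrt a\,G$. Squaring, dividing by $F_u$ and integrating gives
$$
J(F_u)=\frac{n_1a+n_2b}{b^2}+\frac{2n_1(1-r)}b+\frac{n_1(1-r)^2}a\Psi(r)=\frac{n_2+n_1\Gamma(r)}b.
$$
With (3) and (5), this proves (10). Since $\Psi\le1$ and $2-r+(1-r)^2/r=1/r$, we also have
$$
\max\big(1,\Psi(r)/r\big)\le\Gamma(r)\le1/r.
$$

**Low signal-to-noise ratio.** Differentiation gives $|r\,\partial_r\theta|\le\theta(1+G^2)/2$. Hence $|r\Psi'|\le2\min(1,\omega)\le12\Psi$, and
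$$
|r\Gamma'|\le1+\Psi/r+12\Gamma\le14\Gamma.
$$
If $s=o(\sigma_1^2)$, then $r_u/r_0\to1$ uniformly on $[0,s]$. So $\Gamma(r_u)/\Gamma(r_0)\to1$ uniformly, and $\gamma_{\rm ag}\simeq\Gamma(r_0)$.

**Comparable sample sizes.** The price $\gamma_{\rm inf}$ is the average in (10) with $1/r_u$ in place of $\Gamma(r_u)$. Fix $\eta\in(0,1)$. If $n_1/n$ is bounded below, there is a constant $r_*>0$ such that $\Psi(r)\ge1-\eta$ for $r\le r_*$. Thus $\Gamma(r)\ge(1-\eta)/r-1/r_*$ for all $r$, and
$$
(1-\eta)\gamma_{\rm inf}-1/r_*\le\gamma_{\rm ag}\le\gamma_{\rm inf}.
$$
Since $\eta$ is arbitrary, the last claim follows. ∎

## C Proof of Proposition 3.2

Choose large integers $B$, $Q$ and $x$, in this order. Set $n=x^{12Q}$ and $b=sx^{16Q}$. For $1\le k\le Q$, profile $k$ has $m_k=Bx^{2Q-k}$ samples of variance $a_k=sx^{-4k}$. Its other samples have variance $b$.

**Each profile has large $\mathcal I_{\rm ag}$.** For $u\le a_k$, we have $r_u\le2a_k/b\le1/2$ and $\omega(r_u)\ge B^2/(\sqrt2\,m_k)$. For large $x$ the last quantity is at most $1$, so Proposition 3.1 gives
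$$
J(F_u)\ge\frac{m_k\Psi(r_u)}{8a_k}\ge\frac{B^2}{48\sqrt2\,a_k}.
$$
Hence $\mathcal I_{\rm ag}\ge B^2/136\ge M$, once $B$ is large enough.

**Their mixture is uninformative.** Draw $k$ uniformly and shuffle the samples. Let $\mathcal L_k$ be the likelihood ratio of the shuffled noise under profile $k$ with respect to $\mathcal N(0,bI_n)$. For $k\le l$, put
$$
c_{kl}=\int\frac{\varphi_{a_k}\varphi_{a_l}}{\varphi_b}=\Big(\frac b{a_k+a_l-a_ka_l/b}\Big)^{1/2}\in\big[1,\sqrt{b/a_k}\,\big].
$$
Let $A,A'\subseteq[n]$ be independent uniform sets of sizes $m_k$ and $m_l$. A fixed $j$-set lies in $A'$ with probability at most $(m_l/n)^j$. Under $\mathcal N(0,bI_n)$, it follows that
$$
\mathbb E[\mathcal L_k\mathcal L_l]=\mathbb E\,c_{kl}^{|A\cap A'|}\le\Big(1+\frac{(c_{kl}-1)m_l}n\Big)^{m_k}\le\exp\big(B^2x^{k-l}\big).
$$
So the $\chi^2$-divergence of the mixture from $\mathcal N(0,bI_n)$ is at most $e^{B^2}/Q+e^{B^2/x}-1$. This is arbitrarily small for large $Q$ and $x$.

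With noise $\mathcal N(0,bI_n)$, we have $I(S^\star;X,Y)\le ns/(2b)=x^{-4Q}/2$. By Pinsker's inequality and the triangle inequality, we can make the law of $(S^\star,X,Y)$ under the mixture $\zeta$-close in total variation to a law in which $S^\star$ is uniform and independent of the data. Under that law, every estimator has expected overlap $s^2/p$. The expected overlap averaged over $k$ is therefore at most $s^2/p+\zeta s$, and some $k$ satisfies the same bound. ∎

## D Proof of Theorem 2

For $U\subseteq S$ of size $t$, define
$$
e(S,U)=\prod_i\frac{\varphi_{v_i}(r_i^S)}{\varphi_{v_i+t}(r_i^{S\setminus U})}.
$$
This family is valid, by the argument in Section A.2.2. For $U\subseteq S^\star$, the statistic $\log e(S^\star,U)$ has the law of $\sum_ic_i+\Xi$, where
$$
\Xi=\frac12\sum_i\Big(\frac{(Z_i^t)^2}{v_i+t}-\frac{Z_i^2}{v_i}\Big).
$$
By concavity, $\sum_ic_i\ge(t/s)\mathcal I_{\rm inf}$.

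Factor each difference of squares. The $i$-th term of $\Xi$, including the factor $\frac12$, is then $\sqrt{t/(v_i+t)}$ times a product of two independent standard Gaussians. For $\eta\le1/2$,
$$
\mathbb Ee^{-\eta\Xi}=\prod_i\Big(1-\frac{\eta^2t}{v_i+t}\Big)^{-1/2}\le\exp\Big(\eta^2\sum_i\frac t{v_i+t}\Big)\le e^{2\eta^2\mathcal I_{\rm inf}}.
$$
The union bound used for (17) shows that the family has rate $\mathcal I_{\rm inf}$.

**Converse.** We have $I(S^\star;X,Y)\le\sum_i[h(Y_i)-h(Z_i)]=\mathcal I_{\rm inf}$, so Proposition A.1(b) applies.

**Recovery.** Work on the event of Proposition A.1(a). Suppose that $S$ has at least $\delta s$ false indices and likelihood at least that of $S^\star$. The statistics $e(S,S\setminus S^\star)$ and $e(S^\star,S^\star\setminus S)$ have the same denominator, so the first is at least the second. Since $S^\star\setminus S$ is confirmed in $S^\star$, the set $S\setminus S^\star$ is confirmed in $S$. This is a contradiction. ∎

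## E Proof of Theorem 3

Write $Z_i=\sqrt{v_i}\,W_i$ with $W\sim\mathcal N(0,I_n)$, and put $A=\|Z\|^2/\|W\|^2$. This variable depends only on the direction of $W$, so it is independent of $\|W\|$.

Let $O$ be an independent Haar orthogonal matrix. Replacing $(X,Y)$ by $(OX,OY)$ leaves $\hat S_{\rm ls}$ unchanged. The matrix $OX$ is standard Gaussian and independent of $(O,W)$. The vector $OZ$ has norm $\sqrt A\,\|W\|$ and an independent uniform direction. Conditionally on $A$, the rotated data therefore follow (1) with all variances equal to $A$, and $\hat S_{\rm ls}$ is the maximum likelihood estimator.

Let $x\in\{s,\delta s/2\}$ and $\phi(a)=\frac n2\log(1+x/a)$. We claim that

$$
\frac{\phi(A)-\phi(\sigma_{\rm avg}^2)}{\phi(\sigma_{\rm avg}^2)+H}\longrightarrow0\quad\text{in probability}.\tag{21}
$$

We have $A=\sigma_1^2B+\sigma_2^2(1-B)$ with $B\sim\mathrm{Beta}(n_1/2,n_2/2)$, and $\sigma_2^2\le2\sigma_{\rm avg}^2$. By passing to subsequences, it suffices to treat two cases.

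- Suppose $n\to\infty$. Then $A/\sigma_{\rm avg}^2$ has mean $1$ and variance at most $2/n$. Since $|a\phi'(a)|\le\phi(a)$, (21) follows.
- Suppose $n$ is bounded. Then $1-B\le A/\sigma_{\rm avg}^2\le2$, so $\log(A/\sigma_{\rm avg}^2)$ is bounded in probability. Since $|a\phi'(a)|\le n/2$ and $H\to\infty$, (21) follows.

Thus each hypothesis of Theorem 3 holds w.h.p. with $A$ in place of $\sigma_{\rm avg}^2$ and $\varepsilon/2$ in place of $\varepsilon$.

Theorem 2 holds along every sequence of variances satisfying its hypotheses, and hence uniformly over them. Applying it conditionally on $A$ proves part 1.

For part 2, we use the Chernoff bound of Chaabouni and Gamarnik (2026) with equal variances. Given $A$, a support $S$ with $m\ge\delta s$ false indices fits at least as well as $S^\star$ with probability at most
$$
\mathbb E\Big[\exp\Big(-\frac{\|r^S\|^2-\|r^{S^\star}\|^2}{4A}\Big)\,\Big|\,A\Big]=\Big(1+\frac m{2A}\Big)^{-n/2}.
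$$
By (21), w.h.p. this is at most $e^{-(1+\varepsilon/2)H}$. A union bound over the $e^H$ supports completes the proof. ∎
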